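# First Order Strong Duality for Multiobjective Fractional Symmetric Programs Involving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong and converse duality theorems are obtained for the multiobjective fractional symmetric dual programs of Ahmad and Sharma with continuously differentiable data. Definiteness of the Hessian is replaced by an isolated maximum condition, which follows from strict pseudoinvexity when the inner variable lies in its cone. At such points linear independence of the gradients can also be omitted, provided the weight vector may change. The new weight is nonnegative, and is positive at properly efficient points. The weakest condition on the gradients and the weight that keeps the original weight is determined. For nonisolated maxima, strong duality is proved under pseudoconcavity, convexity of a nonempty level set and a Slater type condition.

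*AMS Mathematics Subject Classification*: 90C29, 90C32, 90C46.

*Key words and phrases*: Multiobjective programming, fractional programming, symmetric duality, proper efficiency, pseudoinvexity.

## 1. Introduction

Symmetric duality originates with Dorn [7] and Dantzig et al. [5]. Bazaraa and Goode [2] carried it over to cones, and Mond and Weir [18] gave a pair suited to pseudoconvex/pseudoconcave functions. Suneja et al. [21] and Khurana [14] treated multiobjective pairs over cones. Fractional pairs are due to Chandra et al. [3] for one objective, and to Weir [22] and Yang et al. [24] for several.

Ahmad and Sharma [1] introduced the multiobjective fractional pair over cones studied here. Their strong duality theorem assumes that

(A) a weighted Hessian in the inner variable $y$ is positive or negative definite;

(B) the gradients of the objectives in $y$ are linearly independent.

Later, Jayswal et al. [11] and Kaur and Sharma [13] passed to higher order fractional models, and Debnath et al. [6] removed one hypothesis from a higher order multiobjective theorem. As far as we know, the strong duality theorems in this line rest on the Fritz John conditions, and hence on second derivatives together with a nondegeneracy hypothesis. Conditions (A) and (B) are restrictive: the first excludes functions linear in $y$, and the second fails at every feasible point with $y$ interior to its cone.

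For a single objective, first order arguments are classical. Stoer [20], Mangasarian and Ponstein [17] and Karamardian [12] derived duality from minimax theorems under convexity or quasiconvexity assumptions, and Rockafellar [19] used conjugate saddle functions. In particular, the idea that strict concavity can replace a Hessian condition goes back to this work. With several objectives the weight is itself a variable of the primal problem, and one has to construct feasible points that have positive weights and improve all the objectives at once.

In this paper, we construct such points directly. Theorem 2 contains the strong duality theorem of [1] and improves both of its hypotheses.

- Condition (A) may be replaced by an isolated maximum condition that needs no second derivatives, or by nondegeneracy of the Hessian on a subspace. If $\bar y$ lies in its cone, the first alternative already follows from the strict pseudoinvexity in $y$ used in [1] for weak duality.
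- If $\bar y$ lies in its cone, (B) may be omitted at the price of a new nonnegative weight. The old weight is kept if its multiples are the only linear relations among the gradients. Proposition 1 shows that this condition cannot be weakened.

Theorem 4 treats nonisolated maxima, including functions linear in $y$, under pseudoconcavity, a convex nonempty level set and a Slater type condition.

Our construction combines the reference point method of Wierzbicki [23], the exponential penalty of Kort and Bertsekas [15] and a limiting argument in the manner of Danskin [4]. We also use Halkin's device [10] of replacing the implicit function theorem by Brouwer's theorem.

## 2. Notations and preliminaries

For vectors $a,b$, the inequalities $a<b$ and $a\le b$ are meant componentwise, and $a\preceq b$ means $a\le b$, $a\ne b$. We write $K=\{1,\dots,k\}$ and $e=(1,\dots,1)^T\in R^k$. The polar of a cone $C$ is $C^*=\{q: q^Tc\le0 \text{ for all } c\in C\}$.

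Throughout, $C_1\subseteq S_1\subseteq R^n$ and $C_2\subseteq S_2\subseteq R^m$, where $C_1,C_2$ are closed convex cones and $S_1,S_2$ are open. The functions $f_i,g_i:S_1\times S_2\to R$, $i\in K$, are continuously differentiable, and $g_i>0$. No sign is imposed on $f_i$. We put $h_i=f_i/g_i$ and $h=(h_1,\dots,h_k)^T$.

**Definition 1.** A differentiable function $\phi$ is *pseudoinvex at $u$* with respect to $\eta$ if
$$\eta(x,u)^T\nabla\phi(u)\ge0\ \Rightarrow\ \phi(x)\ge\phi(u).$$
It is *strictly pseudoinvex at $u$* if the last inequality is strict for $x\neq u$. It is *(strictly) pseudoconcave* if $-\phi$ is (strictly) pseudoinvex at every point with $\eta(x,u)=x-u$.

A pseudoconcave function on an open convex set is quasiconcave [16].

**Definition 2.** In a vector minimization problem, a feasible point with value $\bar r$ is *weakly efficient* if no feasible value satisfies $r<\bar r$, and *efficient* if none satisfies $r\preceq\bar r$. It is *properly efficient* [9] if there is $\kappa>0$ such that, whenever $r$ is a feasible value and $r_i<\bar r_i$, some $j$ satisfies $\bar r_i-r_i\le\kappa(r_j-\bar r_j)$. For maximization the inequalities are reversed.

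We shall need the following result.

**Fan's inequality [8].** *Let $X\subset R^m$ be nonempty, compact and convex. Let $\Phi:X\times X\to R$ be continuous, quasiconcave in its second argument, and satisfy $\Phi(v,v)=0$ for all $v$. Then some $v^*\in X$ satisfies $\Phi(v^*,v)\le0$ for all $v\in X$.*

## 3. Symmetric duality

We work with the parametric form of the pair in [1].

**(FP)** Minimize $r=(r_1,\dots,r_k)$ subject to
$$f_i(x,y)-r_ig_i(x,y)=0,\quad i\in K,\tag{1}$$
$$\sum_{i\in K}\lambda_i[\nabla_yf_i(x,y)-r_i\nabla_yg_i(x,y)]\in C_2^*,\tag{2}$$
$$y^T\sum_{i\in K}\lambda_i[\nabla_yf_i(x,y)-r_i\nabla_yg_i(x,y)]\ge0,\tag{3}$$
$$\lambda>0,\quad x\in C_1.\tag{4}$$

**(FD)** Maximize $s=(s_1,\dots,s_k)$ subject to
$$f_i(u,v)-s_ig_i(u,v)=0,\quad i\in K,\tag{5}$$
$$-\sum_{i\in K}\lambda_i[\nabla_xf_i(u,v)-s_i\nabla_xg_i(u,v)]\in C_1^*,\tag{6}$$
$$u^T\sum_{i\in K}\lambda_i[\nabla_xf_i(u,v)-s_i\nabla_xg_i(u,v)]\le0,\tag{7}$$
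$$\lambda>0,\quad v\in C_2.\tag{8}$$

As in the strong duality proof of [1], $\lambda$ is a variable, and $y\in S_2$ and $u\in S_1$ are not restricted to the cones.

For $\alpha\succeq0$, let $(FP)_\alpha$ and $(FD)_\alpha$ be the programs in which $\lambda>0$ is replaced by $\lambda=\alpha$. A point $(x,y,\alpha,r)$ feasible for both is called a *joint solution*. The two objective values agree at a joint solution, and if $\alpha>0$ it is feasible for (FP) and (FD).

Put $Q(x,y,\lambda)=\sum_i\lambda_ig_i(x,y)\nabla_yh_i(x,y)$. Under (1), this is the vector in (2). Since $C_2$ is a cone, (2) and (3) together are equivalent to
$$Q(x,y,\lambda)^T(c-y)\le0\quad\text{for all }c\in C_2.\tag{9}$$

The first theorem is the weak duality argument of [1], recorded for nonnegative weights.

**Theorem 1 (Weak duality).** *Let $(x,y,\alpha,r)$ be feasible for $(FP)_\alpha$ and $(u,v,\alpha,s)$ for $(FD)_\alpha$. Assume that*

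(i) *$\sum_i\alpha_i(f_i-s_ig_i)(\cdot,v)$ is pseudoinvex at $u$ with respect to $\eta$, and $\eta(x,u)+u\in C_1$;*

(ii) *$-\sum_i\alpha_i(f_i-r_ig_i)(x,\cdot)$ is pseudoinvex at $y$ with respect to $\xi$, and $\xi(v,y)+y\in C_2$.*

*Then $r\not<s$. If $\alpha>0$, then $r\not\preceq s$.*

*Proof.* By (9) with $c=\xi(v,y)+y$, hypothesis (ii) and (1), we have $\sum_i\alpha_i(f_i-r_ig_i)(x,v)\le0$. In the same way (5)–(7) and (i) give $\sum_i\alpha_i(f_i-s_ig_i)(x,v)\ge0$. Hence $\sum_i\alpha_i(r_i-s_i)g_i(x,v)\ge0$, and both assertions follow. $\square$

Now fix a feasible point $(\bar x,\bar y,\bar\lambda,\bar r)$ of (FP). Let $A$ and $B$ be the matrices whose $i$th columns are $\nabla_x(f_i-\bar r_ig_i)(\bar x,\bar y)$ and $\nabla_y(f_i-\bar r_ig_i)(\bar x,\bar y)$, respectively. Define
$$p=B\bar\lambda,\qquad \mu_i(v)=\bar\lambda_ig_i(\bar x,v),\qquad D=\{c+\tau\bar y:\ c\in C_2,\ 0\le\tau\le1\},$$
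$$L(v)=\sum_{i\in K}\bar\lambda_i(f_i-\bar r_ig_i)(\bar x,v)=\mu(v)^T(h(\bar x,v)-\bar r).$$
Thus $L(\bar y)=0$ and $\nabla L(\bar y)=p$. The set $D$ is closed and convex, and equals $C_2$ when $\bar y\in C_2$. When second derivatives exist, let $H=\nabla^2L(\bar y)$. In this notation, (A) says that $H$ is definite and (B) says that $\ker B=\{0\}$.

We consider the following hypotheses.

**(A1)** $L(v)\le0$ and $h(\bar x,v)\ne\bar r$ for all $v\in D\setminus\{\bar y\}$ near $\bar y$.

**(A2)** The $f_i,g_i$ are twice differentiable at $(\bar x,\bar y)$, and $B^T\omega=0$, $H\omega\in\operatorname{range}B$ imply $\omega=0$.

**(B0)** Either $\bar y\in C_2$, or $B\nu\ne0$ for every $\nu\succeq0$.

**(B1)** $\ker B\subseteq\operatorname{span}\{\bar\lambda\}$.

Three lemmas precede the main theorem. They use the convex cones
$$\Gamma=\{t(x-\bar x):x\in C_1,\ t\ge0\},\qquad 
W=\begin{cases}\{w:p^Tw\ge0\},&\bar y\in C_2,\\ R^m,&\bar y\notin C_2,\end{cases}$$
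the vector $z(v;d,w)\in R^k$ with components
$$z_i(v;d,w)=\nabla_xh_i(\bar x,v)^Td+\nabla_yh_i(\bar x,v)^Tw,$$
and the set
$$\Theta=\text{closure of }\{(r-\bar r)/t:\ t>0,\ r\text{ a feasible value of (FP)}\}.$$
If $d\in\Gamma$, then $\bar x+td\in C_1$ for all small $t>0$.

**Lemma 1.** *Let $(\bar x,\bar y,\bar\lambda,\bar r)$ be weakly efficient for (FP). Put $E=I+ee^T/(k\kappa)$ if it is properly efficient with constant $\kappa$, and $E=I$ otherwise.*

(i) *$E\rho\not<0$ for every $\rho\in\Theta$.*

(ii) *Suppose that $Ez(\bar y;d,w)\not<0$ for all $(d,w)\in\Gamma\times W$. Then there is $\alpha\succeq0$, with $\alpha>0$ in the properly efficient case, having the following properties. If $\bar y\notin C_2$, then $B\alpha=0$. If $\bar y\in C_2$, then $(\bar x,\bar y,\alpha,\bar r)$ is a joint solution. Under (B1), $\alpha$ is a positive multiple of $\bar\lambda$.*

*Proof.* (i) Otherwise some feasible value $r$ gives $E\pi<0$, where $\pi=r-\bar r$. For $E=I$ this contradicts weak efficiency. In the properly efficient case, adding the components gives $e^T\pi<0$. Let $\pi_i<0$ be the least component of $\pi$. Then $\pi_j<-e^T\pi/(k\kappa)\le-\pi_i/\kappa$ for every $j$, contrary to Definition 2.

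(ii) The convex cone $\{Ez(\bar y;d,w):(d,w)\in\Gamma\times W\}$ misses the open negative orthant. By separation, some $\beta\succeq0$ satisfies $\beta^TEz(\bar y;d,w)\ge0$ on $\Gamma\times W$. Put $\alpha_i=(E\beta)_i/g_i(\bar x,\bar y)$. This vector has the stated sign, and
$$d^TA\alpha+w^TB\alpha\ge0\quad\text{for all }(d,w)\in\Gamma\times W.$$
Taking $w=0$, first with $d\in C_1$ and then with $d=-\bar x$, we get $-A\alpha\in C_1^*$ and $\bar x^TA\alpha\le0$. These are (6) and (7).

Taking $d=0$, we get $B\alpha=\theta p$ with $\theta\ge0$, and $B\alpha=0$ if $\bar y\notin C_2$. Since $p$ satisfies (2) and (3), so does $B\alpha$. Hence the point is a joint solution when $\bar y\in C_2$. Finally, $\alpha-\theta\bar\lambda\in\ker B$, which gives the last assertion. $\square$

**Lemma 2.** *Let $U$ be a closed ball with $\bar y\in\operatorname{int}U$ and $D\cap U\subset S_2$. Put*
$$P=\{(v,\tau)\in U\times[0,1]:v-\tau\bar y\in C_2\},\qquad P_0=\{(v,\tau)\in P:h(\bar x,v)=\bar r\}.$$
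*Let $d\in\Gamma$, $w\in R^m$ and $\rho=z(\bar y;d,w)$. Assume that*

(a) *$L\le0$ on $D\cap U$;*

(b) *$\mu(v)^T[z(v;d,\tau w)-\rho]\le0$ for all $(v,\tau)\in P_0$;*

(c) *some $d^0\in\Gamma$ satisfies $z(v;d^0,0)<z(\bar y;d^0,0)$ for all $(v,\tau)\in P_0$ with $v\in\partial U$.*

*Then $\rho\in\Theta$.*

*Proof.* The sets $P$ and $P_0$ are compact and contain $(\bar y,1)$, and $v\in D\cap U$ whenever $(v,\tau)\in P$. Fix $\varepsilon>0$ and put
$$d'=d+\varepsilon d^0,\qquad\rho'=z(\bar y;d',w),\qquad\psi(v,\tau)=\mu(v)^T[z(v;d',\tau w)-\rho'].$$
The function $\psi$ is the left side of (b) plus $\varepsilon\mu(v)^T[z(v;d^0,0)-z(\bar y;d^0,0)]$. Hence $\psi\le\kappa_1\varepsilon$ on $P_0$, with $\kappa_1$ independent of $\varepsilon$. By (b), (c) and compactness, there is $\delta\in(0,\varepsilon]$ such that
$$\psi(v,\tau)<-\delta\,e^T\mu(v)\quad\text{for }(v,\tau)\in P_0,\ v\in\partial U.\tag{10}$$

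For small $t>0$, put $x_t=\bar x+td'\in C_1$ and define on $P$
$$Z_t(v,\tau)=\frac{h(x_t,v+t\tau w)-\bar r}{t}.$$
Since $h$ is continuously differentiable,
$$Z_t(v,\tau)=\frac{h(\bar x,v)-\bar r}{t}+z(v;d',\tau w)+o(1)\tag{11}$$
uniformly on $P$ as $t\downarrow0$. Introduce the function
$$\Psi(\zeta)=-\sum_{i\in K}(k+1)^{-(\zeta_i-\rho_i')/\delta},\qquad\zeta\in R^k,$$
all of whose partial derivatives are positive. Let $(v_t,\tau_t)$ maximize $\Psi\circ Z_t$ over $P$, and put $\zeta_t=Z_t(v_t,\tau_t)$.

By (11), $\Psi(Z_t(\bar y,1))\to\Psi(\rho')=-k$. So for small $t$ we have $\Psi(\zeta_t)\ge-(k+1)$, which forces
$$\zeta_t\ge\rho'-\delta e.\tag{12}$$
On the other hand, (11) and (a) give
$$\mu(v_t)^T(\zeta_t-\rho')=\frac{L(v_t)}{t}+\psi(v_t,\tau_t)+o(1)\le\psi(v_t,\tau_t)+o(1).\tag{13}$$
The $\mu_i$ lie between two positive constants on $D\cap U$, so (12) and (13) show that $\zeta_t$ is bounded.

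Choose a sequence $t\downarrow0$ along which $(v_t,\tau_t,\zeta_t)\to(v,\tau,\zeta)$. By (11), $h(\bar x,v_t)-\bar r=O(t)$, and so $(v,\tau)\in P_0$. Passing to the limit in (12) and (13), we obtain
$$\zeta-\rho'+\delta e\ge0,\qquad\mu(v)^T(\zeta-\rho'+\delta e)\le\psi(v,\tau)+\delta\,e^T\mu(v).\tag{14}$$
The right side of the second inequality is therefore nonnegative, and (10) shows that $v\in\operatorname{int}U$. Moreover, (14) together with $\psi\le\kappa_1\varepsilon$, $\delta\le\varepsilon$ and $\rho'-\rho=\varepsilon z(\bar y;d^0,0)$ yields
$$\|\zeta-\rho\|\le\kappa_2\varepsilon,\tag{15}$$
where $\kappa_2$ is independent of $\varepsilon$.

It remains to check that the maximizers give feasible points. Far enough along the sequence, $v_t\in\operatorname{int}U$. Then $(v_t,\tau_t)$ is a local maximizer of $\Psi\circ Z_t$ on the convex set $\{(v',\tau'):0\le\tau'\le1,\ v'-\tau'\bar y\in C_2\}$, which contains $C_2\times\{0\}$. Put $y_t=v_t+t\tau_tw$. Differentiation along the segment from $(v_t,\tau_t)$ to $(c,0)$ gives
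$$\sum_{i\in K}\frac{\partial\Psi}{\partial\zeta_i}(\zeta_t)\,\nabla_yh_i(x_t,y_t)^T(c-y_t)\le0\quad\text{for all }c\in C_2.$$
This is (9) at $(x_t,y_t)$ for the positive weights $\lambda_i=\frac{\partial\Psi}{\partial\zeta_i}(\zeta_t)/g_i(x_t,y_t)$. Hence $h(x_t,y_t)=\bar r+t\zeta_t$ is a feasible value of (FP), and $\zeta\in\Theta$. Letting $\varepsilon\downarrow0$ in (15) completes the proof. $\square$

**Lemma 3.** *Under (A2), $z(\bar y;d,w)\in\Theta$ for all $(d,w)\in\Gamma\times W$.*

*Proof.* Let $N=\ker B^T=(\operatorname{range}B)^\perp$. The map $Q$ is continuous, and it is differentiable at $(\bar x,\bar y,\bar\lambda)$, where its value is $p$. For $\omega\in N$ we have $\nabla_yh_i(\bar x,\bar y)^T\omega=0$ for all $i$. So the derivative $Q'$ satisfies
$$Q'(0,\omega,\ell)=H\omega+B\ell,\qquad\omega\in N,\ \ell\in R^k.$$
By (A2), the restriction of $H$ to $N$ followed by orthogonal projection onto $N$ is injective, hence onto $N$. Therefore $Q'$ has a linear right inverse $J:R^m\to\{0\}\times N\times R^k$.

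If $\bar y\in C_2$, put $q=0$. If $\bar y\notin C_2=C_2^{**}$, choose $q\in C_2^*$ with $q^T\bar y+p^Tw>0$. For $\zeta\in R^m$ with $\|\zeta\|\le1$, set
$$\chi_t(\zeta)=(\bar x,\bar y,\bar\lambda)+t\big[(d,w,0)+J(q-Q'(d,w,0)+\zeta)\big].$$
Then $Q(\chi_t(\zeta))=p+t[q+\zeta+\epsilon_t(\zeta)]$, where $\epsilon_t$ is continuous and tends to $0$ uniformly as $t\downarrow0$. For small $t$, Brouwer's theorem gives a solution of $\zeta=-\epsilon_t(\zeta)$.

We obtain points $x_t=\bar x+td\in C_1$, $y_t=\bar y+tw+t\omega_t$ and $\lambda_t>0$, with $\omega_t\in N$ bounded, such that
$$Q(x_t,y_t,\lambda_t)=p+tq\in C_2^*.$$
Since $p^T\omega_t=0$,
$$y_t^T(p+tq)=p^T\bar y+t(p^Tw+q^T\bar y)+t^2q^T(w+\omega_t).$$
In both cases this is nonnegative for small $t$. Thus $h(x_t,y_t)=\bar r+tz(\bar y;d,w)+o(t)$ is a feasible value of (FP). $\square$

**Theorem 2 (Strong duality).** *Let $(\bar x,\bar y,\bar\lambda,\bar r)$ be weakly efficient for (FP). Assume (B0), and either (A1) or (A2). Then $\bar y\in C_2$, and there is $\alpha\succeq0$ such that $(\bar x,\bar y,\alpha,\bar r)$ is a joint solution. Moreover:*

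(i) *if the point is properly efficient, one can take $\alpha>0$;*

(ii) *if (B1) holds, one can take $\alpha=\bar\lambda$.*

*If the hypotheses of Theorem 1 hold for this joint solution and every feasible point of $(FD)_\alpha$, then it is weakly efficient for $(FD)_\alpha$, and efficient when $\alpha>0$.*

*Proof.* We claim that $z(\bar y;d,w)\in\Theta$ for all $(d,w)\in\Gamma\times W$. Under (A2) this is Lemma 3.

Under (A1), let $U\subset S_2$ be a closed ball centred at $\bar y$ on which (A1) applies. Condition (a) of Lemma 2 holds, and
$$P_0=\{(\bar y,\tau):0\le\tau\le1,\ (1-\tau)\bar y\in C_2\}.$$
So (c) is void, and the left side of (b) equals $-(1-\tau)p^Tw$. If $\bar y\in C_2$, this is nonpositive because $w\in W$. If $\bar y\notin C_2$, it vanishes because only $\tau=1$ occurs. Lemma 2 now proves the claim.

By the claim and Lemma 1(i), the hypothesis of Lemma 1(ii) is satisfied. Let $\alpha$ be the vector it provides. If $\bar y\notin C_2$, then $B\alpha=0$, contrary to (B0). Hence $\bar y\in C_2$, and Lemma 1(ii) gives the joint solution together with (i) and (ii). The last assertion follows from Theorem 1. $\square$

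**Remark 1.** If $B^T\omega=0$ and $H\omega\in\operatorname{range}B$, then $\omega^TH\omega=0$. Thus (A) implies (A2). Clearly (B) implies (B0) and (B1). Hence Theorem 2 contains [1, Theorem 2]. If $\bar y\in\operatorname{int}C_2$, then (9) forces $B\bar\lambda=0$. At such a point (B) never holds, whereas (B0) always holds and (B1) means $\operatorname{rank}B=k-1$.

**Corollary 1.** *Let $(\bar x,\bar y,\bar\lambda,\bar r)$ be weakly efficient for (FP) with $\bar y\in C_2$. Suppose that $-L$ is strictly pseudoinvex at $\bar y$ with respect to $\xi$, and that $\xi(v,\bar y)+\bar y\in C_2$ for all $v\in C_2$. Then all the conclusions of Theorem 2 hold.*

*Proof.* By (9), $p^T\xi(v,\bar y)\le0$. Hence $L<0$ on $C_2\setminus\{\bar y\}$, which gives (A1). Also (B0) holds. $\square$

The pseudoinvexity assumed here is part of hypothesis (i) of [1, Theorem 1]. Similarly, $p^T(v-\bar y)\le0$ on $D$, so strict pseudoconcavity of $L$ gives (A1) whether or not $\bar y\in C_2$.

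**Corollary 2.** *If $k=1$, every optimal solution of (FP) that satisfies (A1) is feasible for (FD).*

*Proof.* Condition (B1) is automatic, so it suffices to show that $\bar y\in C_2$. Suppose not, and take $U$ as in the proof of Theorem 2. Then $h(\bar x,\cdot)<\bar r$ on $(D\cap U)\setminus\{\bar y\}$.

For $\tau<1$, the closed convex set $D_\tau=C_2+[0,\tau]\bar y$ contains $C_2$ but not $\bar y$. For $\tau$ near $1$, the value $h(\bar x,\tau\bar y)$ exceeds all values of $h(\bar x,\cdot)$ on $D\cap\partial U$. So a maximizer of $h(\bar x,\cdot)$ over $D_\tau\cap U$ lies in $\operatorname{int}U$ and satisfies (9). Its value is less than $\bar r$, a contradiction. $\square$

**Theorem 3 (Converse duality).** *Let $(\bar u,\bar v,\bar\lambda,\bar s)$ be weakly efficient for (FD). Put $\tilde L(x)=\sum_i\bar\lambda_i(f_i-\bar s_ig_i)(x,\bar v)$, and let $\tilde A$ have columns $\nabla_x(f_i-\bar s_ig_i)(\bar u,\bar v)$. Assume that $\bar u\in C_1$ or that $\tilde A\nu\neq0$ for every $\nu\succeq0$. Assume also one of the following:*

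(I) *$\tilde L(x)\ge0$ and $h(x,\bar v)\ne\bar s$ for all $x\in C_1+[0,1]\bar u$ near $\bar u$ with $x\ne\bar u$;*

(II) *the $f_i,g_i$ are twice differentiable at $(\bar u,\bar v)$, and $\tilde A^T\omega=0$, $\nabla^2\tilde L(\bar u)\omega\in\operatorname{range}\tilde A$ imply $\omega=0$.*

*Then $(\bar u,\bar v,\alpha,\bar s)$ is a joint solution for some $\alpha\succeq0$. One can take $\alpha>0$ if the point is properly efficient, and $\alpha=\bar\lambda$ if $\ker\tilde A\subseteq\operatorname{span}\{\bar\lambda\}$. If the hypotheses of Theorem 1 hold for this joint solution and every feasible point of $(FP)_\alpha$, then it is weakly efficient for $(FP)_\alpha$, and efficient when $\alpha>0$.*

*Proof.* Put $\tilde f_i(y,x)=-f_i(x,y)$ and $\tilde g_i(y,x)=g_i(x,y)$, interchange the two cones, and change the signs of $r$ and $s$. This substitution interchanges (FP) and (FD), so Theorem 2 applies. $\square$

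## 4. Duality at nonisolated maxima

If the maximum in (A1) is not isolated, $\bar y$ may fail to solve the dual (Example 4). We show that another maximizer can then take its place. Let
$$M=\{v\in C_2:h(\bar x,v)=\bar r\}.$$

**Theorem 4 (Strong duality).** *Let $(\bar x,\bar y,\bar\lambda,\bar r)$ be weakly efficient for (FP), and let $S_2$ be convex. Assume that*

(C1) *$\sum_i\bar\lambda_i(f_i-r_ig_i)(x,\cdot)$ is pseudoconcave on $S_2$ for all $(x,r)\in C_1\times R^k$ near $(\bar x,\bar r)$;*

(C2) *$M$ is nonempty and convex;*

(C3) *$M$ is bounded, or some $x^0\in C_1$ satisfies $(x^0-\bar x)^T\nabla_xh_i(\bar x,v)\to-\infty$ as $\|v\|\to\infty$ in $M$, for each $i\in K$.*

*Then $(\bar x,\hat v,\alpha,\bar r)$ is a joint solution for some $\hat v\in M$ and $\alpha\succeq0$. One can take $\alpha>0$ if the given point is properly efficient, and $\alpha=\bar\lambda$ if (B1) holds at $(\bar x,\hat v)$. The last assertion of Theorem 2 holds for this joint solution.*

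*Proof.* By (9) and (C1), $L\le0$ on $C_2$. Every $v\in M$ therefore maximizes $L$ over $C_2$, and $p(v)=\nabla L(v)$ satisfies $p(v)^T(c-v)\le0$ for all $c\in C_2$. Hence $(\bar x,v,\bar\lambda,\bar r)$ is feasible for (FP). Lemmas 1 and 2 may be applied at this point, with the same $\Theta$ and $E$.

The cone $W=\{w:p(v)^Tw\ge0\}$ does not depend on $v\in M$. Indeed, let $v,v'\in M$ and $p(v')^Tw\le0$. Then $p(v')^T(v+tw-v')\le0$, so $L(v+tw)\le L(v')=L(v)$ for small $t>0$. Hence $p(v)^Tw\le0$. Interchanging $v$ and $v'$ gives the reverse implication.

By Lemma 1(ii) and Theorem 1, it now suffices to find $\hat v\in M$ such that $Ez(\hat v;d,w)\not<0$ for all $(d,w)\in\Gamma\times W$. Suppose, to the contrary, that
$$\text{each }v\in M\text{ admits }(d,w)\in\Gamma\times W\text{ with }Ez(v;d,w)<0.\tag{16}$$

Put $d^0=x^0-\bar x$, or $d^0=0$ if $M$ is bounded, and write $z^0(v)=z(v;d^0,0)$. Fix $v^0\in M$. By (C3) we can choose $a>\|v^0\|$, and then $b>a+1$, such that for $v,v'\in M$,
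$$z^0(v)<0\ \text{ and }\ z^0(v)<z^0(v^0)\quad\text{if }\|v\|\ge a,\tag{17}$$
$$z^0(v)<z^0(v')\quad\text{if }\|v\|=b,\ \|v'\|\le a+1.\tag{18}$$
Let $U=\{v:\|v\|\le b\}$ and $X=M\cap U$. The set $X$ is nonempty, compact and convex.

The inequality in (16) is open in $v$ and is preserved by convex combinations of $(d,w)$. Cover $\{v\in X:\|v\|\le a\}$ by finitely many relatively open subsets of $\{v\in X:\|v\|<a+1\}$, on each of which one pair $(d,w)$ satisfies (16). On $\{v\in X:\|v\|>a\}$ the pair $(d^0,0)$ satisfies it, by (17). A partition of unity now gives a continuous map $\sigma:X\to\Gamma\times W$ such that
$$Ez(v;\sigma(v))<0\ \text{ on }X,\qquad\sigma(v)=(d^0,0)\ \text{ if }\|v\|\ge a+1.$$

Define on $X\times X$ the continuous function
$$\Phi(v,v')=\mu(v')^T\big[z(v';\sigma(v))-z(v;\sigma(v))\big],$$
which vanishes on the diagonal. Fix $v$, and write $(d,w)=\sigma(v)$ and $\rho=z(v;d,w)$. Since $h(\bar x,v')=\bar r$ on $X$,
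$$\Phi(v,v')=\lim_{t\downarrow0}\frac1t\sum_{i\in K}\bar\lambda_i\big(f_i-(\bar r_i+t\rho_i)g_i\big)(\bar x+td,\,v'+tw).$$
By (C1), $\Phi(v,\cdot)$ is a pointwise limit of quasiconcave functions, and so it is quasiconcave. Fan's inequality gives $v^*\in X$ with $\Phi(v^*,\cdot)\le0$ on $X$. If $\|v^*\|\ge a+1$, then (17) would give $\Phi(v^*,v^0)>0$. Hence $\|v^*\|<a+1$.

Apply Lemma 2 at $(\bar x,v^*,\bar\lambda,\bar r)$, with the ball $U$, $(d,w)=\sigma(v^*)$ and $\rho=z(v^*;d,w)$. Here $D=C_2$ and $P_0\subseteq X\times[0,1]$. Condition (a) was shown above, and (c) follows from (18). Condition (b) holds because $w\in W$ gives
$$\mu(v)^T[z(v;d,\tau w)-\rho]=\Phi(v^*,v)-(1-\tau)p(v)^Tw\le0.$$
Thus $\rho\in\Theta$, although $E\rho<0$. This contradicts Lemma 1(i). $\square$

**Remark 2.** Suppose that each $f_i$ is concave in $y$, and that each $g_i$ is either affine in $y$, or convex in $y$ with $\bar r_i>0$. Then (C1) holds. Since $L\le0$ on $C_2$, we have $M=\{v\in C_2:(f_i-\bar r_ig_i)(\bar x,v)\ge0,\ i\in K\}$, which is convex. Nonemptiness of $M$ is automatic when $\bar y\in C_2$, and it is necessary for the conclusion. The substitution in the proof of Theorem 3 turns Theorem 4 into a converse duality theorem.

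**Remark 3.** Let $k=1$, $g=1$ and $f(x,y)=c^Tx+y^T(b-Gx)$. Then (C3) follows from Slater's condition that $b-Gx^0\in\operatorname{int}C_2^*$ for some $x^0\in C_1$. Thus Theorem 4 includes the usual dual attainment theorem of conic linear programming, where $H=0$.

## 5. Sharpness of the hypotheses

We first show that no condition on $(B,\bar\lambda)$ weaker than (B1) can serve in Theorem 2(ii).

**Proposition 1.** *Let $B=(b_1,\dots,b_k)$ and $\bar\lambda>0$ violate (B1). Then there is a program (FP), with $g_i=1$ and quadratic $f_i$ strictly convex in $x$ and strictly concave in $y$, having a weakly efficient point with these data $B,\bar\lambda$ that satisfies (A1), (A2) and (B0) but is not feasible for (FD).*

*Proof.* Let $\Delta=\{\lambda\ge0:e^T\lambda=1\}$. We may assume $\bar\lambda\in\Delta$. Put $p=B\bar\lambda$. Adding to $\bar\lambda$ a small vector of $\ker B\setminus\operatorname{span}\{\bar\lambda\}$ and normalizing, we get $\alpha\in\Delta\setminus\{\bar\lambda\}$ with $B\alpha=\theta p$, $\theta>0$. If $p\ne0$ and $0\in B\Delta$, choose instead $\alpha\in\Delta$ with $B\alpha=0$. In all cases $\alpha\neq\bar\lambda$, and
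$$\text{either }B\alpha=0,\quad\text{or }B\alpha=\theta p\text{ and }0\notin B\Delta.\tag{19}$$

Choose $a\in R^k$ with $\alpha^Ta=0$ and $\bar\lambda^Ta<0$. Let $C_1=R_+$, $C_2=\{v:p^Tv\le0\}$ and
$$f_i(x,y)=a_ix+\gamma x^2+b_i^Ty-\|y\|^2,$$
where $\gamma>0$ is fixed below. The point $(0,0,\bar\lambda,0)$ is feasible for (FP) and satisfies (A1), (A2) and (B0). It violates (6), because $\bar\lambda^Ta<0$. It remains to prove that it is weakly efficient.

Let $(x,y,\lambda,r)$ be feasible, with $\lambda\in\Delta$. Then $B\lambda-2y=\tau p$, where $\tau\ge0$ and $\tau p^Ty\ge0$. Consequently
$$\varphi(y):=\max_ib_i^Ty\ge\lambda^TB^Ty\ge2\|y\|^2,$$
and either $2y=B\lambda$ or $p^Ty\ge0$. In particular, $y$ lies in the closed cone
$$Y=BR^k_+\cup\{y'\in\operatorname{range}B:p^Ty'\ge0\}.$$

If $y'\in Y$ and $B^Ty'\le0$, then $y'=0$. Indeed, $y'=B\nu$ with $\nu\ge0$ gives $\|y'\|^2=\nu^TB^Ty'\le0$, while $p^Ty'\ge0$ gives $B^Ty'=0$ because $\bar\lambda>0$. By compactness, $\varphi(y)\ge c_1\|y\|$ for a constant $c_1>0$.

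Next, $(B\alpha)^Ty\ge-c_2\|y\|^2$ for a constant $c_2\ge0$. This is clear if $B\alpha=0$ or $p^Ty\ge0$. Otherwise $2y\in B\Delta$, and (19) keeps $\|y\|$ away from zero. Neither constant depends on $\gamma$ or on the feasible point.

Suppose that $r<0$. At an index attaining $\varphi(y)$ we find
$$\tfrac12c_1\|y\|\le\varphi(y)-\|y\|^2<\|a\|x.$$
Therefore
$$\alpha^Tr\ge\gamma x^2-(1+c_2)\|y\|^2\ge\big[\gamma-4(1+c_2)\|a\|^2/c_1^2\big]x^2.$$
For large $\gamma$ the right side is nonnegative, a contradiction. $\square$

In the following examples $S_1=R^n$ and $S_2=R^m$, and $g_i=1$ unless stated otherwise.

**Example 1 (Both (A) and (B) may fail).** Let $C_1=R$, $C_2=R^2$, $g_1=g_2=1+x^2$ and
$$f_{1,2}=x^2\pm y_1-y_1^4-|y_2|^{3/2}.$$
Feasibility forces $y_2=0$ and $|y_1|<1$, so $\max(f_1,f_2)\ge0$. Hence $\bar x=0$, $\bar y=0$, $\bar\lambda=e$, $\bar r=0$ is weakly efficient. Here $H$ does not exist and the columns of $B$ are dependent, but (A1), (B0) and (B1) hold.

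**Example 2 ((B0) cannot be omitted).** Let $C_1=C_2=R_+$ and $f_{1,2}=x^2-(y\pm1)^2$. The feasible $y$ form the interval $(-1,1)$, on which $f_1$ decreases and $f_2$ increases. Thus $\bar x=0$, $\bar y=-1/2$, $\bar\lambda=(3,1)$ is weakly efficient, and it satisfies (A1), (A2) and (B1). However, $\bar r_1=-1/4$, while every dual feasible point has $u=0$ and $s_1\le-1$.

**Example 3 (Zero weights may be needed).** Let $C_1=C_2=R$, $f_1=x^2-y^2$ and $f_2=x+x^2-y^2$. Feasibility forces $y=0$, and $(\bar x,\bar y)=(0,0)$ is efficient with $\bar r=0$. It satisfies (A1) and (B0). Every feasible point of (FD) has $u<0$, so $s_1\ne s_2$. Hence $\bar r$ is not a dual value for any positive weight.

**Example 4 ($\bar y$ may have to be replaced).** Let $k=1$, $C_1=R$, $C_2=R_+$ and $f=(x-1)^2+xy$. The primal constraints are $x\le0$ and $xy\ge0$, so $(0,0)$ is optimal. It violates the dual constraint $2(u-1)+v=0$, although (B0) and (B1) hold. Theorem 4 applies with $x^0=-1$ and gives $\hat v=2$.

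**Example 5 ((C3) cannot be omitted).** Let $k=1$, $C_1=R$, $C_2=R_+$ and $f=x+x^2y$. Feasibility forces $x=0$, so $\bar r=0$, and (C1) and (C2) hold. Every dual feasible point satisfies $1+2uv=0$ and has value $u/2<0$.

## 6. Conclusion

Strong and converse duality for the pair of Ahmad and Sharma hold for continuously differentiable data under an isolated maximum condition and (B0), or their dual analogues. Linear independence of the gradients is not needed when the weight may change, and (B1) is the exact condition on $(B,\bar\lambda)$ for keeping the weight. Under (C1)–(C3), isolation can be dropped as well if the inner variable may change. We have not treated nondifferentiable or higher order models. It would be of interest to know whether Lemma 2 can be adapted to them.
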